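\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}_2}
\newcommand{\one}{\mathbf{1}}

\title{Proving strict improvement by averaging two worst case rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit worst case policy iteration, the algorithm of \citet{zahavy2021a} that grows a set of policies by repeatedly solving the task on which the set does worst. Their main theorem says that every added policy strictly raises the worst-case value of the set, and that no further policy can raise it once the algorithm stops. The published proof uses Lagrange duality to show that the worst case reward is unique. A later analysis passes through the minimax theorem and the Frank-Wolfe method. We give a direct proof: average two consecutive worst case rewards, lower every coordinate slightly, and evaluate the old set on the result. The proof uses no duality, no uniqueness statement and no auxiliary lemma. It also extends to features of arbitrary sign and to strictly convex sets of rewards, and it isolates the one degenerate case in which the original statement needs a tie-breaking rule.
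\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that does not yet know its task can prepare by learning several policies and running the best of them once the reward is revealed. Such a set of policies can be judged by its value under the least favorable reward. For rewards that are linear in known features, with weights in the Euclidean unit ball, \citet{zahavy2021a} proposed to build the set greedily: find the least favorable reward, learn a policy for it, and keep that policy if it beats the set on this reward. Their main result (Theorem~1 in their paper) is that each such step makes strict progress. In this paper we ask how little is needed to prove it.

The result has two parts: $(i)$ the worst-case value strictly increases whenever a policy is added, and $(ii)$ it cannot be increased once the algorithm stops. Part $(ii)$ follows quickly from the stopping test. The difficulty in $(i)$ is that the new policy is only known to help on one reward, so the adversary might switch to another reward that is just as bad.

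Our approach is to turn any such switch into a reward that can be tested on the old set. Let $w_t$ and $w_{t+1}$ be distinct consecutive worst case rewards, with values $\bar v_t$ and $\bar v_{t+1}$. On their average, every old policy earns at most $(\bar v_t+\bar v_{t+1})/2$. The average lies strictly inside the ball, so we can lower all of its coordinates a little, and then every old policy earns strictly less. Hence
\[
\bar v_t<\tfrac12(\bar v_t+\bar v_{t+1}),
\]
which is $(i)$. This argument is our main contribution. The sections below fix the notation, state the theorem, and determine how far the same argument reaches.

\medskip
\noindent{\bf Related Work.}
\citet{zahavy2021a} prove $(i)$ by showing that the worst case reward is unique, which they deduce from the strong convexity of a Lagrangian at an optimal dual solution. \citet[Lemma~2]{zahavy2021b} later used minimax duality to identify the algorithm with a fully corrective Frank-Wolfe method that minimizes the norm of the successor features. Strict improvement then follows from the descent step for minimum-norm points \citep{wolfe1976}. That analysis also gives convergence to the global optimum, so the global form in which we state $(ii)$ is not new. It gives a linear rate as well, which we do not address.

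The algorithm is close to the max-margin method for apprenticeship learning \citep{abbeel2004}: the two have the same iteration when the expert's feature expectations are set to zero. The midpoint idea that we use also comes from the study of margins. It is the classical way to prove that the maximum margin hyperplane is unique \citep[Section~10.1]{vapnik1998}, where one averages two optimizers of the same problem and rescales. We average the optimizers of two different problems and shift, which compares the two values directly. Our proof of $(ii)$ is essentially the original one, and is the usual stopping certificate for cutting-plane methods \citep{kelley1960}. Appendix~\ref{app:compare} compares the proofs step by step. None of the results cited here is used in our proofs.

\section{Preliminaries}

Consider a Markov decision process (MDP) with fixed dynamics, a fixed initial state distribution and a discount factor $\gamma\in[0,1)$, and let $\Pi$ be its set of policies. Each transition has a bounded feature vector $\phi(s,a,s')\in\R^d$. A vector $w\in\R^d$ defines the task with reward $w\cdot\phi(s,a,s')$, and we call $w$ itself a reward. The \emph{successor features} \citep[SFs;][]{barreto2017} of a policy $\pi$ are
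\[
\psi^\pi=(1-\gamma)\,\mathbb{E}\Big[\sum\nolimits_{k\ge0}\gamma^k\phi(s_k,a_k,s_{k+1})\;\Big|\;\pi\Big].
\]
By linearity of expectation, the normalized value of $\pi$ under $w$ is $\psi^\pi\cdot w$. This formula is all that we need from the MDP, so the results apply equally to the finite horizon and average reward criteria. We write $\psi^i$ for the SFs of $\pi^i$, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the all-ones vector.

Rewards range over a nonempty compact set $\W\subset\R^d$. In \citet{zahavy2021a}, $\W$ is the unit ball $\B=\{w:\|w\|\le1\}$, and the SFs of the policies in the set lie in $[0,1]^d$ and are nonzero. In particular,
\begin{equation}
\label{eq:pos}
\psi^i\cdot\one>0 .
\end{equation}
The condition that the SFs are nonzero appears in their proofs (of Lemma~5 and Theorem~1), where it is used in exactly the form \eqref{eq:pos}, but not in the statement of their theorem. We state it explicitly, and then show in Corollary~\ref{cor:ball} what happens without it.

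\section{Building a set of policies for the worst case reward}

Given a set of policies and a reward, the \emph{set-max policy} (SMP) runs the member of the set that has the highest value under that reward. This leads to the following measure of a set.

\begin{definition}[Worst-case value]
The worst-case value of a finite nonempty set $\Pi'\subseteq\Pi$ is
\begin{equation}
\label{eq:value}
\bar v(\Pi')=\min_{w\in\W}\,\max_{\pi\in\Pi'}\,\psi^\pi\cdot w .
\end{equation}
Any $w\in\W$ that attains the minimum is a worst case reward for $\Pi'$.
\end{definition}

The minimum is attained because the objective is continuous and $\W$ is compact. Algorithm~\ref{alg:wcpi} is the method of \citet{zahavy2021a}, with $\bar v_t$ and $w_t$ in place of their $\bar v^{\text{SMP}}_{\Pi^t}$ and $\bar{\mathbf w}^{\text{SMP}}_{\Pi^t}$. As in their analysis, each optimization problem in it is assumed to be solved exactly. Ties may be broken arbitrarily.

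\begin{algorithm}[h]
\caption{Worst case policy iteration \citep{zahavy2021a}}
\label{alg:wcpi}
\begin{algorithmic}
\STATE Draw $w_0\sim N(0,I)$, choose $\pi^1\in\arg\max_{\pi\in\Pi}\psi^\pi\cdot w_0$, and set $\Pi^1=\{\pi^1\}$
\FOR{$t=1,2,\ldots$}
\STATE Set $\bar v_t=\bar v(\Pi^t)$ and choose a worst case reward $w_t$ for $\Pi^t$
\STATE Choose $\pi^{t+1}\in\arg\max_{\pi\in\Pi}\psi^\pi\cdot w_t$
\STATE \textbf{if} $\psi^{t+1}\cdot w_t\le\bar v_t$ \textbf{then} stop and return $\Pi^t$
\STATE Set $\Pi^{t+1}=\Pi^t\cup\{\pi^{t+1}\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

We start with the main theorem of \citet{zahavy2021a}. The proofs of all three statements in this section are in Appendix~\ref{app:proofs}.

\begin{restatable}[Strict improvement]{thm}{thmmain}
\label{thm:main}
Run Algorithm~\ref{alg:wcpi} with $\W=\B$, and suppose that $\psi^1,\ldots,\psi^t$ are nonzero and have nonnegative coordinates.
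\begin{enumerate}
\item[(i)] If the algorithm does not stop at iteration $t$, then $\bar v_{t+1}>\bar v_t$.
\item[(ii)] If it stops at iteration $t$, then $\bar v(\Pi')\le\bar v_t$ for every finite nonempty $\Pi'\subseteq\Pi$. In particular, no policy $\pi$ satisfies $\bar v(\Pi^t\cup\{\pi\})>\bar v_t$.
\end{enumerate}
\end{restatable}

The proof uses the ball only to find room around a midpoint, and it uses the signs of the SFs only to find a direction in which all the old policies lose value. Call a convex set $\W$ \emph{strictly convex} if the midpoint of any two distinct points of $\W$ lies in its interior. Examples are the $\ell_p$ balls with $1<p<\infty$ and ellipsoids around a nominal reward, which need not contain the origin.

\begin{restatable}[Other rewards and features]{thm}{thmgeneral}
\label{thm:general}
Let $\W$ be nonempty and compact, and let the SFs be arbitrary vectors in $\R^d$. Then part (ii) of Theorem~\ref{thm:main} holds. Part (i) holds if $\W$ is strictly convex and some $z\in\R^d$ satisfies $\psi^i\cdot z>0$ for all $i\le t$.
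\end{restatable}

\citet{zahavy2021a} remark that bounded features suffice for their analysis. On the unit ball, Theorem~\ref{thm:general} gives the precise form of this remark.

\begin{restatable}[Arbitrary bounded features]{cor}{corball}
\label{cor:ball}
Let $\W=\B$ and let the SFs be arbitrary vectors in $\R^d$. Then $\bar v_t\le0$, and an iteration that does not stop satisfies $\bar v_{t+1}>\bar v_t$ if and only if $\bar v_t<0$. If $\bar v_t=0$, then $\Pi^t$ is already optimal and $0$ is a worst case reward for it. If the algorithm chooses $w_t=0$ in this case, both parts of Theorem~\ref{thm:main} hold with no assumption on the SFs.
\end{restatable}

\section{Examples}

Two examples show that neither condition for part $(i)$ in Theorem~\ref{thm:general} can simply be dropped. Both use an MDP with one state and two actions, so the SFs of a policy are the corresponding convex combination of the two feature vectors.

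\medskip
\noindent{\bf A policy with zero SFs.}
Let $d=1$ and $\W=\B=[-1,1]$, and let the actions have features $0$ and $1$. If $w_0<0$, then $\psi^1=0$, so $\bar v_1=0$ and every reward in $\W$ is a worst case reward. The choice $w_1=1$ gives $\psi^2=1$ and $\psi^2\cdot w_1=1>\bar v_1$, so the algorithm continues. However, $\bar v_2=\min_{|w|\le1}\max\{0,w\}=0=\bar v_1$. Thus, even for features in $[0,1]^d$, strict improvement needs either a nondegeneracy condition such as \eqref{eq:pos} or a tie-breaking rule such as the one in Corollary~\ref{cor:ball}.

\medskip
\noindent{\bf A reward set with a flat face.}
Let $d=2$, let $\W$ be the $\ell_1$ unit ball, and let the actions have features $(1,1)$ and $(0,1)$, so that \eqref{eq:pos} holds. If the first coordinate of $w_0$ is positive, then $\psi^1=(1,1)$ and $\bar v_1=-1$. The worst case reward $w_1=(-1,0)$ gives $\psi^2=(0,1)$ and $\psi^2\cdot w_1=0>\bar v_1$, so the algorithm continues. Both policies have value $-1$ under the reward $(0,-1)$, and so $\bar v_2=-1=\bar v_1$. Here the adversary switches at no cost, and the average of its two rewards stays on the boundary of $\W$.

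\section{Conclusion}

We have shown that the strict improvement of worst case policy iteration follows from evaluating the old set of policies on a single reward, obtained by lowering the average of two consecutive worst case rewards. The argument works directly with the definition of the worst-case value. It needs only a strictly convex set of rewards and a direction that hurts every policy in the set.

\appendix

\section{Proofs}
\label{app:proofs}

\thmmain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(i)$ If $w_{t+1}=w_t$, then $\bar v_{t+1}\ge\psi^{t+1}\cdot w_t>\bar v_t$, because the algorithm did not stop.

Otherwise, the midpoint $m=\frac12(w_t+w_{t+1})$ satisfies $\|m\|^2\le1-\frac14\|w_t-w_{t+1}\|^2<1$ by the parallelogram law, so $u=m-\varepsilon\one$ lies in $\B$ for some $\varepsilon>0$. Let $\pi^i$ be a best policy in $\Pi^t$ for the reward $u$. Then
\begin{equation}
\label{eq:chain}
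\bar v_t\;\le\;\psi^i\cdot u\;<\;\psi^i\cdot m\;\le\;\tfrac12(\bar v_t+\bar v_{t+1}).
\end{equation}
The first inequality holds because $u$ is feasible in \eqref{eq:value}. The second holds because $\psi^i\cdot\one>0$. The third holds because $\pi^i$ belongs to both $\Pi^t$ and $\Pi^{t+1}$, so that $\psi^i\cdot w_t\le\bar v_t$ and $\psi^i\cdot w_{t+1}\le\bar v_{t+1}$. The two ends of \eqref{eq:chain} give $\bar v_t<\bar v_{t+1}$.

$(ii)$ By the choice of $\pi^{t+1}$ and the stopping test, every $\pi\in\Pi$ satisfies $\psi^\pi\cdot w_t\le\psi^{t+1}\cdot w_t\le\bar v_t$. Taking $w=w_t$ in \eqref{eq:value} gives $\bar v(\Pi')\le\bar v_t$.
\end{proof}

\thmgeneral*

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The arguments above for part $(ii)$ and for the case $w_{t+1}=w_t$ of part $(i)$ use neither the shape of $\W$ nor the signs of the SFs. If $w_{t+1}\ne w_t$, their midpoint $m$ is interior to $\W$ by strict convexity, so $u=m-\varepsilon z$ lies in $\W$ for some $\varepsilon>0$. Let $\pi^i$ be a best policy in $\Pi^t$ for $u$. The second inequality in \eqref{eq:chain} now holds because $\psi^i\cdot z>0$, and the other two hold as before.
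\end{proof}

\corball*

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
Taking $w=0$ in \eqref{eq:value} shows that $\bar v(\Pi')\le0$ for every $\Pi'$. If $\bar v_t<0$, then $z=-w_t$ satisfies $\psi^i\cdot z\ge-\bar v_t>0$ for all $i\le t$. The ball is strictly convex, so Theorem~\ref{thm:general} gives $\bar v_{t+1}>\bar v_t$ unless the algorithm stops. If $\bar v_t=0$, then no set has a larger worst-case value, and $w=0$ attains the minimum in \eqref{eq:value} for $\Pi^t$. With $w_t=0$ the stopping test reads $0\le0$, so the algorithm stops. Under this rule every iteration that does not stop has $\bar v_t<0$, which gives part $(i)$. Part $(ii)$ holds by Theorem~\ref{thm:general}.
\end{proof}

\section{Other routes to strict improvement}
\label{app:compare}

For comparison, we list the steps in the other proofs of Theorem~\ref{thm:main}$(i)$ that we know of. Nothing above depends on this appendix.

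\medskip
\noindent{\bf Lagrange duality.}
\citet{zahavy2021a} write \eqref{eq:value} as a program with one constraint per policy and discard the inactive constraints (their Theorem~2). They show by a case analysis that the norm constraint is binding (their Lemma~5). They then take optimal dual variables and use the strong convexity of the Lagrangian in $w$ to conclude that $w_t$ is unique. Finally, they prove $\bar v_{t+1}\ge\bar v_t$ and use uniqueness to exclude equality.

\medskip
\noindent{\bf Minimum-norm points.}
Let $x_t$ be the point of smallest norm in the convex hull of $\psi^1,\ldots,\psi^t$. The route through \citet{zahavy2021b} exchanges the minimum and the maximum to obtain $\bar v_t=-\|x_t\|$. One then checks that $x_t\ne0$ and that $w_t$ must equal $-x_t/\|x_t\|$. The condition for continuing becomes $x_t\cdot(\psi^{t+1}-x_t)<0$, so a short step from $x_t$ towards $\psi^{t+1}$ reduces the norm, and this translates back into an increase of the value. The projection theorem can replace the minimax theorem here, but one still has to introduce a second optimization problem and prove that its solution determines $\bar v_t$ and $w_t$.

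\medskip
\noindent{\bf Uniqueness of the maximum margin.}
The Lagrangian in the first route can be replaced by the classical argument in \citet{vapnik1998}, although we have not seen this written down for Algorithm~\ref{alg:wcpi}. One shows that $\bar v_t<0$, rescales to show that every minimizer has norm one, takes a midpoint to show that there is only one minimizer, and then excludes equality in $\bar v_{t+1}\ge\bar v_t$ as before. This route is elementary too, and it is the closest to ours. Our proof keeps its midpoint. Shifting by $-\varepsilon\one$ removes the need to know the sign of $\bar v_t$ or the norm of $w_t$, and averaging across two iterations removes the need to prove uniqueness and weak improvement first. What remains is the single chain \eqref{eq:chain}.

\end{document}
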